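\documentclass{IEEEtran}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}
\usepackage{mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{mydef}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the Smoothed Convergence Time of Fictitious Play in Potential and Near-Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In almost every potential game and from almost every initial condition, continuous-time fictitious play (FP) is known to be within $ce^{-t}$ of equilibrium at time $t$, for an unspecified constant $c$. This paper bounds the constant, for any number of players. Suppose that the $K$ values of the potential are independent, lie in $[-1,1]$, and have densities at most $\phi$. It is shown that, with probability at least $1-\eta$, FP settles on a strict equilibrium by time $\tau=(K\phi/\eta)^{O(1)}$ from almost every initial condition, so that $\log c$ is polynomial in the size of the game. The same bound holds in every game within distance $1/\tau$ of the potential game, whether or not that game has a potential. It also carries over to alternating discrete-time FP, from every initial condition. A lower bound shows that $\log c$ can indeed be polynomially large.
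\end{abstract}

\begin{IEEEkeywords}
Game theory, Fictitious play, Potential games, Near-potential games, Smoothed analysis
\end{IEEEkeywords}

\section{Introduction}
Learning rules are often used to steer a group of agents to an equilibrium without central coordination. A designer who relies on such a rule needs to know how long it takes, and whether the guarantee survives errors in the payoff model. This paper considers both questions for \emph{fictitious play} (FP) \cite{brown}, in which each player moves toward a best response to the others, and for \emph{potential games} \cite{ms}, in which all incentives derive from one common function.

FP approaches the set of Nash equilibria (NE) in potential games \cite{msfp}, and Harris \cite{harris} conjectured that in continuous time it does so exponentially fast. Swenson and Kar \cite{sk} proved that in a regular potential game $\Gamma$, for almost every initial condition $x_0$,
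\begin{equation}\label{eq:old}
d(\vx(t),\NE)\le c\,e^{-t},\qquad c=c(\Gamma,x_0).
\end{equation}
Swenson, Murray and Kar extended this to regular weighted potential games \cite{smk}, and showed that almost every potential game is regular \cite{regular}. The constant in \eqref{eq:old} is essentially $e^{\tau}$, where $\tau$ is the last time at which a best response changes. These works show that $\tau$ is finite but do not estimate it. They also require the game to have a potential, a property that typically does not survive a perturbation of the payoffs.

Our main contribution is a polynomial bound on $\tau$ (see Theorem \ref{thm:main}). We quantify ``almost every game'' as in smoothed analysis \cite{st,bv}: an adversary chooses the distribution of each of the $K$ values of the potential, subject to a bound $\phi$ on the densities. With probability at least $1-\eta$, one may then take $\tau=(K\phi/\eta)^{C}$ for almost all initial conditions at once. The exponent $C$ is absolute; in particular, it does not depend on the number of players. The bound holds in all games within distance $1/\tau$ of the potential game, and it has a discrete-time counterpart with no exceptional initial conditions. We also show that polynomial growth is unavoidable (Proposition \ref{prop:lower}). Finally, a uniform and robust, though inexplicit, form of \eqref{eq:old} holds around \emph{every} regular potential game (Theorem \ref{thm:regular}).

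The difficulty lies in games with three or more players. With two players, each change of best response improves a pure payoff. This is the improvement principle of Monderer and Sela \cite{sela}, which Berger used to prove convergence of continuous-time and alternating FP in nondegenerate two-player ordinal potential games \cite{berger1,berger2}. With more players, the switching condition involves the current mixed strategy and no longer compares two entries of the payoff table. One could instead try to quantify the regularity of every equilibrium. However, the number of possible supports is exponential in the number of actions, and a union bound over them yields only exponentially poor estimates.

We therefore do not use regularity in the main theorem. We show that, over short times, FP obeys an improvement principle for a quadratic form given by the Hessian of the potential. As a consequence, a process that lingers near a mixed strategy in an $m$-dimensional face produces an approximate solution of a system with $\Omega(m)$ more equations than unknowns. This surplus pays for the union bound over faces at inverse-polynomial precision.

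The closest quantitative results for FP are lower bounds. Discrete-time FP can need exponentially many rounds in two-player potential games \cite{ppsc}, and $2^{\Omega(K)}$ rounds in games with two actions per player \cite{apps}; round $k$ corresponds to time $\log k$. In near-potential games, FP is known to approach a set of approximate equilibria \cite{cop}. Exponential rates for potentials that are quadratic and strongly concave in each player's action appear in \cite{ghosh}. The combination of a rank estimate with a union bound is borrowed from the smoothed analysis of local search over pure profiles \cite{er,bkm}.

Section \ref{sec:prelim} defines the dynamics. Section \ref{sec:games} introduces smoothed potential games and shows that the overdetermined systems are unlikely to be solvable. Section \ref{sec:fp} derives these systems from the dynamics. Section \ref{sec:main} states and proves the main result and its two complements, and Section \ref{sec:concl} concludes.

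\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
A game $\Gamma$ has $N\ge2$ players with disjoint finite action sets $Y_i$, each of size at least two, and utilities $u_i:Y\to\R$, where $Y=\prod_iY_i$. Put $K=|Y|$, so that $4\le 2N\le\sum_i|Y_i|\le K$. Two profiles are \emph{adjacent} if they differ in the action of exactly one player.

Let $\Delta=\prod_i\Delta_i\subset\prod_i\R^{Y_i}$ be the space of mixed strategies, and let $\kappa$ be its dimension. We identify actions and profiles with vertices, and write $x[a]$ for the probability of action $a$ under $x$. The smallest face containing $x$ has dimension
\[
\dim x:=\textstyle\sum_i(|\supp x_i|-1).
\]
Distances are measured in the $\ell^1$ norm $\|\cdot\|$, in which $\Delta$ has diameter $2N$. For $f:Y\to\R$, the capital letter $F$ denotes the multilinear extension of $f$ to $\prod_i\R^{Y_i}$. It satisfies
\begin{equation}\label{eq:multi}
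|F(z_1,\dots,z_N)|\le\|f\|_\infty\textstyle\prod_i\|z_i\|.
\end{equation}
The best response map is $\BR(x)=\prod_i\arg\max_{\Delta_i}U_i(\cdot,x_{-i})$, and $\NE$ is its set of fixed points. A profile $y\in Y$ is a \emph{strict} equilibrium if $\BR(y)=\{y\}$.

\begin{mydef}
A game is \emph{$\zeta$-near} a function $u:Y\to\R$ if $\|u_i-u\|_\infty\le\zeta$ for all $i$, possibly after multiplying each $u_i$ by a positive constant and adding a function of $y_{-i}$.
\end{mydef}

These operations do not change $\BR$, and we always assume that they have been carried out. The games that are $0$-near $u$ are exactly the weighted potential games with potential $u$.

Given a potential $u$, actions $a,a'\in Y_i$, and $x,\beta\in\Delta$, define
\begin{align*}
g_{aa'}(x)&=U(a'-a,x_{-i}),\\
s_{aa'}(x,\beta)&=\textstyle\sum_{j\ne i}U(a'-a,\beta_j-x_j,x_{-ij}).
\end{align*}
Thus $g_{aa'}$ is the gain from replacing $a$ by $a'$, and $s_{aa'}$ is the rate at which this gain changes as $x$ moves toward $\beta$. Both are linear in $u$, and $s_{aa'}$ is affine in $\beta$. If $\|u\|_\infty\le1$, then \eqref{eq:multi} gives
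\begin{equation}\label{eq:lip}
\begin{aligned}
|g_{aa'}(x)-g_{aa'}(\hat x)|&\le2\|x-\hat x\|,\\
|s_{aa'}(x,\beta)-s_{aa'}(\hat x,\hat\beta)|&\le4N\|x-\hat x\|+2\|\beta-\hat\beta\|.
\end{aligned}
\end{equation}
The Hessian of $U$ is the symmetric bilinear form
\[
H_x[v,v']=\textstyle\sum_i\sum_{j\ne i}U(v_i,v'_j,x_{-ij}).
\]
The \emph{regret} of $a\in Y_i$ is $r_a(x)=\max_{a'\in Y_i}g_{aa'}(x)\ge0$, and the \emph{gap} is
\[
G(x)=\sum_a x[a]\,r_a(x)=\sum_i\max_{a\in Y_i}U(a,x_{-i})-NU(x).
\]
The gap vanishes exactly at the equilibria of the potential game.

\subsection{Fictitious Play}
\begin{mydef}
An \emph{FP process} is an absolutely continuous map $\vx:[0,\infty)\to\Delta$ with $\dot\vx\in\BR(\vx)-\vx$ almost everywhere. It is \emph{polygonal} if $\BR(\vx(t))$ is a singleton outside a locally finite set of times.
\end{mydef}

We also consider Brown's original discrete-time process (see \cite{berger2}), in which the players update in turn.

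\begin{mydef}
An \emph{alternating FP process} starts from any $q(1)\in\Delta$. In round $k\ge1$, players $i=1,\dots,N$ in turn choose any pure best response $\sigma_i(k)$ to the belief
\[
\pi^i(k)=\big((q_j(k+1))_{j<i},\,(q_j(k))_{j>i}\big)
\]
and set $q_i(k+1)=(kq_i(k)+\sigma_i(k))/(k+1)$.
\end{mydef}

Call a game \emph{reduced} if no player $i$ has actions $a\ne a'$ with $u_i(a,\cdot)\equiv u_i(a',\cdot)$. The next lemma adapts the volume argument of \cite{smk}. We give a proof because we need it for games without a potential.

\begin{lemma}\label{lem:poly}
In a reduced game, for Lebesgue-almost every $x_0\in\Delta$, the FP process starting at $x_0$ is unique and polygonal.
\end{lemma}

\begin{proof}
Extend $\BR$ and the dynamics to the affine hull of $\Delta$ by the same formulas. The \emph{tie polynomials} $U_i(a'-a,x_{-i})$, $a\ne a'$, are nonzero there. Let $\mathcal P$ be the set of their nonconstant irreducible factors, up to scalars, and let $\Sigma$ be the union of their zero sets. Off $\Sigma$, the map $\BR$ is single-valued and locally constant.

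For $p\in\mathcal P$ and $y\in Y$, put $L_yp(x)=Dp(x)(y-x)$. Let $Z$ be the union of the sets $\{p=p'=0\}$ with $p\ne p'$ in $\mathcal P$, and of the sets $\{p=L_yp=0\}$ with $p\nmid L_yp$. Each is the common zero set of two coprime polynomials, so $Z$ is algebraic of dimension at most $\kappa-2$. The set $Z_\eps$ of points of $\Delta$ within $\eps$ of $Z$ therefore has volume $O(\eps^2)$ \cite{wongkew}.

Let $\bar x\in\Sigma\setminus Z$, let $p$ be the only member of $\mathcal P$ vanishing at $\bar x$, and choose a pure $y\in\BR(\bar x)$. If $p$ divides a tie polynomial of player $i$, then $p$ does not depend on $x_i$. Otherwise $y_i$ is the only best response of player $i$ near $\bar x$. Hence, for $x$ near $\bar x$,
\begin{equation}\label{eq:normal}
Dp(x)(b-x)=L_yp(x)\quad\text{for all }b\in\BR(x).
\end{equation}
If $p\mid L_yp$, then $p$ satisfies a homogeneous linear differential equation along every solution near $\bar x$, so no solution enters $\Sigma$ from outside there. If $p\nmid L_yp$, then $L_yp(\bar x)\ne0$. In this case $\Sigma$ is a smooth hypersurface near $\bar x$, and all solutions cross it transversally in the same direction. They are then locally unique, both forward and backward in time.

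It follows that the solution $\psi_t(x_0)$ from $x_0\notin\Sigma$ is unique up to the first time $T(x_0)\le\infty$ at which it reaches $Z$. On compact subintervals of $[0,T(x_0))$ it meets $\Sigma$ only in finitely many transversal crossings. The map $\psi_t$ is smooth and injective on the open set of $x_0\notin\Sigma$ with $T(x_0)>t$ and $\psi_t(x_0)\notin\Sigma$. Its Jacobian determinant is $e^{-\kappa t}$. Indeed, the vector field has divergence $-\kappa$ between crossings, and each crossing contributes the ratio of the outgoing and incoming normal velocities, which is $1$ by \eqref{eq:normal}.

Let $B_R$ be the set of $x_0\in\Delta\setminus\Sigma$ with $T(x_0)\le R$ and $d(x_0,Z)\ge1/R$. For $\eps<1/R$, a solution from $B_R$ spends time at least $\eps/(2N)$ in $Z_\eps$ before reaching $Z$. By Fubini's theorem,
\[
\frac{\eps}{2N}\vol B_R\le Re^{\kappa R}\vol Z_\eps=O(\eps^2).
\]
Thus every $B_R$ is null, and $T=\infty$ almost everywhere.
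\end{proof}

\section{Smoothed Potential Games}\label{sec:games}
\begin{mydef}
Let $\phi\ge1$. A random potential $u$ is \emph{$\phi$-smoothed} if the values $u(y)$, $y\in Y$, are independent, lie in $[-1,1]$, and have densities bounded by $\phi$.
\end{mydef}

For example, one may take any potential with values in $[-\frac12,\frac12]$ and add to each value independent uniform noise on $[-\frac1{2\phi},\frac1{2\phi}]$.

Call $u$ \emph{$\delta$-separated} if $|u(y)-u(y')|\ge\delta$ for all adjacent $y,y'$. A union bound over pairs shows that a $\phi$-smoothed potential satisfies
\begin{equation}\label{eq:sep}
\Pr(u\text{ is not $\delta$-separated})\le K^2\phi\delta.
\end{equation}

We now describe the configurations that can delay FP. A \emph{$j$-forest} is an acyclic set of edges $\{a,a'\}$, each joining two actions that belong to the same player, this player being different from $j$.

\begin{mydef}\label{def:obs}
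A \emph{$\rho$-obstruction} for $u$ consists of a point $x\in\Delta$ with $m:=\dim x\ge1$, a player $j$, and an action $\alpha\in Y_j$ with $x[\alpha]\ge\rho^{1/4}$, such that
\begin{equation}\label{eq:ties}
|g_{aa'}(x)|\le\rho\quad\text{for all $i$ and }a,a'\in\supp x_i,
\end{equation}
and at least one of the following holds.

(A) $x[\alpha]\le1-\rho^{1/4}$, and there is a $j$-forest with at least $m/12$ edges such that each edge $\{a,a'\}$ satisfies $|s_{aa'}(x,y)|\le\rho$ for some $y\in Y$, which may depend on the edge.

(B) There is $\beta\in\Delta$ with $\beta[\alpha]=0$ and $\dim\beta\le m/6$ such that $|s_{aa'}(x,\beta)|\le\rho$ for all $i$ and $a,a'\in\supp x_i$.
\end{mydef}

Case (A) will arise when many actions are played in a short time, and case (B) when few are. The following lemma shows that the equations involved are quantitatively independent.

\begin{lemma}\label{lem:rank}
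Fix $x\in\Delta$, nonempty sets $S_i\subseteq Y_i$ with $\sum_i(|S_i|-1)=m$, an action $\alpha\in Y_j$, and a $j$-forest with $k$ edges. For each edge $e$, fix $\beta^e\in\Delta$ with $|\beta^e[\alpha]-x[\alpha]|\ge\lambda>0$. Let $u$ be $\phi$-smoothed. The probability that $|g_{aa'}(x)|\le\rho$ for all $i$ and $a,a'\in S_i$, and that $|s_{aa'}(x,\beta^e)|\le\rho$ for all edges $e=\{a,a'\}$, is at most
\[
(2K\phi\rho)^{m+k}\lambda^{-k}.
\]
\end{lemma}

\begin{proof}
Choose $o_i\in S_i$ and root each tree of the forest. We select $n=m+k$ linear functionals of $u$ and pair each with a test function on $Y$.
\begin{itemize}
\item For $a\in S_i\setminus\{o_i\}$, take the functional $g_{o_ia}(x)$ and the test function $\one\{y_i=a\}$.
\item For an edge $e$ of player $i$, with parent $a$ and child $a'$, take the functional $s_{aa'}(x,\beta^e)$ and the test function $\one\{y_i=a'\}\one\{y_j=\alpha\}$.
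\end{itemize}
Let $\Lambda$ be the $n\times K$ matrix of functionals, and $R$ the $K\times n$ matrix of test functions.

If a function does not depend on some player, its multilinear extension vanishes whenever that player's argument has coordinate sum zero. Hence, on test functions of the first kind, the $g$-functionals give the identity matrix and the $s$-functionals vanish. For the same reason, the functional of an edge $e$ with parent $a$ and child $a'$, applied to the test function of an edge with child $a''$, gives
\[
\big(\one\{a'=a''\}-\one\{a=a''\}\big)\big(\beta^e[\alpha]-x[\alpha]\big).
\]
This block is triangular when the edges are ordered by depth. Therefore $|\det\Lambda R|\ge\lambda^k$.

Every $n\times n$ minor of $R$ has modulus at most $n!$. By the Cauchy--Binet formula, some set $I$ of $n$ columns of $\Lambda$ satisfies $|\det\Lambda_I|\ge\lambda^kK^{-n}$. Condition on the values of $u$ outside $I$. The event then confines the remaining values to a set of volume at most $(2\rho)^n/|\det\Lambda_I|$, and their joint density is at most $\phi^n$.
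\end{proof}

\begin{lemma}\label{lem:prob}
There is an absolute constant $C_0$ such that, for all $\rho\in(0,1)$, a $\phi$-smoothed potential has a $\rho$-obstruction with probability at most $(K\phi)^{C_0}\rho^{1/16}$.
\end{lemma}

\begin{proof}
We may assume $\rho\le1/4$. Fix $m\ge1$; all implied constants below are absolute. An $m$-dimensional face of $\Delta$ is specified by one vertex and $m$ further actions, so there are at most $K^{m+1}$ of them. Rounding the probabilities of those $m$ actions down to multiples of $\rho/(2K)$ gives a $\rho$-net of the face with at most $(3K/\rho)^m$ points.

Given an obstruction with $\dim x=m$, put $S_i=\supp x_i$. Replace $x$, and also $\beta$ in case (B), by nearest net points $\hat x$, $\hat\beta$ of their faces. By \eqref{eq:lip}, the bounds on $g$ and $s$ persist with $3K\rho$ in place of $\rho$. We apply Lemma \ref{lem:rank} with this precision and with $\lambda=\rho^{1/4}/2$, noting that $\lambda\le\rho^{1/4}-\rho$. Write $m_j=|S_j|-1$.

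\emph{Case (A).} Keep exactly $k=\lceil m/12\rceil$ edges. There are $K^{O(m)}\rho^{-m}$ choices of the face, the point $\hat x$, the action $\alpha$, and the edges with their profiles. Every $y\in Y$ has $|y[\alpha]-\hat x[\alpha]|\ge\lambda$. The total probability is at most
\[
(K\phi)^{O(m)}\rho^{-m}\rho^{m+k}\rho^{-k/4}\le(K\phi)^{O(m)}\rho^{m/16}.
\]

\emph{Case (B) with $m_j\le2m/3$.} Take a spanning tree on each $S_i$, $i\ne j$, and put $\beta^e=\hat\beta$, for which $\hat\beta[\alpha]=0$. This forest has $k=m-m_j\ge m/3$ edges. There are $K^{O(m)}\rho^{-m-m/6}$ choices of the data, so the total probability is at most
\[
(K\phi)^{O(m)}\rho^{3k/4-m/6}\le(K\phi)^{O(m)}\rho^{m/12}.
\]

\emph{Case (B) with $m_j>2m/3$.} Use only the conditions \eqref{eq:ties} for player $j$; that is, apply Lemma \ref{lem:rank} with an empty forest and with the other $S_i$ replaced by singletons. These conditions depend only on $x_{-j}$, which ranges over a face of dimension $m-m_j$. The total probability is at most
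\[
(K\phi)^{O(m)}\rho^{m_j-(m-m_j)}\le(K\phi)^{O(m)}\rho^{m/3}.
\]

Thus dimension $m$ contributes at most $\omega^m$, where $\omega=(K\phi)^{O(1)}\rho^{1/16}$. Summing over $m$ gives the bound $2\omega$ if $\omega\le1/2$, and this bound is trivial otherwise.
\end{proof}

\section{Fictitious Play in Smoothed Potential Games}\label{sec:fp}
The arguments in this section are deterministic, and we assume throughout that $\|u\|_\infty\le1$. We first isolate two properties of FP that survive both payoff errors and alternating discretization.

\begin{mydef}\label{def:path}
A \emph{$\xi$-path} is a solution $\vx:[0,\infty)\to\Delta$ of $\dot\vx=b(t)-\vx$, where $b:[0,\infty)\to Y$ is right-continuous with locally finitely many jumps, such that:

(P1) $r_{b_i(t)}(\vx(t))\le\xi$ for all $i$ and $t$;

(P2) if $b$ jumps from $y$ to $y'$ at time $t$, then, for all $i$,
\[
s_{y_iy_i'}(\vx(t),y)\ge-\xi\quad\text{and}\quad s_{y_iy_i'}(\vx(t),y')\ge-\xi.
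\]
\end{mydef}

\begin{lemma}\label{lem:embed}
Let $\Gamma$ be $\zeta$-near $u$, with $\zeta\le1$.

(i) Every polygonal FP process of $\Gamma$ is a $4N\zeta$-path.

(ii) For every alternating FP process of $\Gamma$ and every integer $k_0\ge2$, there is a $\xi$-path with $\xi=4N\zeta+O(N^2/k_0)$ such that $\|\vx(t)-q(k)\|\le4N/k$ for $k=\lfloor k_0e^t\rfloor$. The implied constant is absolute.
\end{lemma}

\begin{proof}
By \eqref{eq:multi}, replacing $u$ by $u_i$ changes $g_{aa'}$ by at most $2\zeta$ and $s_{aa'}$ by at most $4N\zeta$.

(i) Property (P1) is immediate. At a jump from $y$ to $y'$, the function $U_i(y_i'-y_i,\vx_{-i}(t))$ is nonpositive just before the jump and nonnegative just after it. Both of its one-sided derivatives are therefore nonnegative, which gives (P2).

(ii) Use the clock $\nu=k_0e^t$. Let $b_i=\sigma_i(k)$ while $\nu-(i-1)/N\in[k,k+1)$, and set $\vx(0)=q(k_0)$. Then
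\[
\nu\vx=k_0q(k_0)+\textstyle\int_{k_0}^\nu b\,d\nu'.
\]
At an integer $\nu=k$, block $i$ of the right side differs from $kq_i(k)$ by $\frac{i-1}N(\sigma_i(k_0-1)-\sigma_i(k-1))$, which has norm at most $2$. Since $\|d\vx_i/d\nu\|\le2/\nu$, we get $\|\vx_i-q_i(k)\|\le4/k$ for $\nu\in[k,k+1]$. Each action is thus a best response in $\Gamma$ to a belief within $O(N/k_0)$ of the current position, and (P1) follows.

Only one player jumps at a time. Suppose that player $i$ jumps from $a=\sigma_i(k-1)$ to $a'=\sigma_i(k)$ at position $x$. The others are then playing $y_j=\sigma_j(k)$ for $j<i$ and $y_j=\sigma_j(k-1)$ for $j>i$. In both cases the update rule gives
\[
\pi^i_j(k)-\pi^i_j(k-1)=(y_j-x_j)/k+O(k^{-2}).
\]
Changing one block of the belief at a time, we obtain
\begin{align*}
0&\le U_i(a'-a,\pi^i(k))-U_i(a'-a,\pi^i(k-1))\\
&=\frac1k\sum_{j\ne i}U_i(a'-a,y_j-x_j,x_{-ij})+O(N^2/k^2).
\end{align*}
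This gives both inequalities in (P2), because $s_{aa'}(x,y)$ does not depend on $y_i$.
\end{proof}

\begin{lemma}\label{lem:gain}
Consider a $\xi$-path on a time interval of length $\ell$. If $G\ge\eps$ at some time in the interval, where $0<\eps\le\ell$, then $U$ increases over the interval by at least $\eps^2/(16N^2)-N\xi\ell$.
\end{lemma}

\begin{proof}
We have $\frac d{dt}U(\vx)=G-\sum_ir_{b_i}\ge G-N\xi$. The function $G(\vx(t))$ is nonnegative and $4N^2$-Lipschitz, so it is at least $\eps/2$ on a subinterval of length $\eps/(8N^2)$.
\end{proof}

Now suppose that $u$ is $\delta$-separated, with $\delta\le1$. A \emph{peak} is a profile at which $u$ is larger than at all adjacent profiles. A \emph{trap} is the closed ball in $\Delta$ of radius $\delta/8$ about a peak. Put $\theta=\delta/(16N)$, and say that player $i$ \emph{mixes} at $x$ if $x[a]\le1-\theta$ for all $a\in Y_i$.

\begin{lemma}\label{lem:trap}
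(i) If $y$ is a peak and $\|x-y\|\le\delta/4$, then $\BR(x)=\{y\}$ in every game that is $\zeta$-near $u$ with $\zeta<\delta/4$.

(ii) If $x$ lies in no trap and $G(x)\le\delta\theta/2$, then at least two players mix at $x$.
\end{lemma}

\begin{proof}
Let $y\in Y$ and $\|x_{-i}-y_{-i}\|\le\delta/4$. By \eqref{eq:lip}, for distinct $a,a'\in Y_i$, the gain $g_{aa'}(x)$ has the sign of $g_{aa'}(y)$ and modulus at least $\delta/2$. This proves (i).

For (ii), suppose that every player $j\ne i$ has an action $y_j$ with $x[y_j]>1-\theta$. Let $y_i$ maximize $u(\cdot,y_{-i})$. All other actions of player $i$ have regret at least $\delta/2$ at $x$, so $x[y_i]\ge1-\theta$. Hence $\|x-y\|\le\delta/8$, and so $y$ is not a peak. Some $y_j$ therefore has regret at least $\delta/2$ at $x$. This gives $G(x)\ge(1-\theta)\delta/2$, a contradiction.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{lem:stall}
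There is an absolute constant $C_1$ with the following property. Let $M\ge K$ and $0<h\le M^{-C_1}$. Suppose that $u$ is $\delta$-separated with $\delta=M^{-3}$, and has no $\rho$-obstruction for $\rho\in\{h^{1/6},h^{5/6}\}$. Then every $h^6$-path visits a trap by time $h^{-6}$.
\end{lemma}

\begin{proof}
Write $A\lesssim B$ if $A\le M^{O(1)}B$, with an absolute exponent that does not depend on $C_1$. The phrase ``$h$ is small'' means that $C_1$ is taken large enough.

We claim that on every time interval of length $h$ that starts outside the traps, $G>h^3$ at some time. Granting the claim, Lemma \ref{lem:gain} shows that $U$ increases over each such interval by at least $h^6/(16N^2)-Nh^7\ge h^6/(32N^2)$. Since $|U|\le1$, a trap is visited by time $64N^2h^{-5}+h\le h^{-6}$.

To prove the claim, suppose that $G\le h^3$ throughout such an interval. Let $\bar x$ be the position at its start, so that $\|\vx(t)-\bar x\|\le2Nh$ on the interval. We will construct an obstruction.

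\emph{Step 1: a subinterval on which all switches have small slope.} For $y\in Y$ put
\[
\Psi(y)=H_{\bar x}[y-\bar x,y-\bar x].
\]
Since $H_{\bar x}$ is symmetric,
\begin{equation}\label{eq:psi}
\Psi(y')-\Psi(y)=\sum_i\big(s_{y_iy_i'}(\bar x,y)+s_{y_iy_i'}(\bar x,y')\big).
\end{equation}
When $b$ jumps from $y$ to $y'$, each of these $2N$ terms is at least $-\gamma$, where $\gamma=9N^2h$, by (P2) and \eqref{eq:lip}. So no jump lowers $\Psi$ by more than $2N\gamma$.

Sort the profiles by the value of $\Psi$, and cut the list wherever consecutive values differ by more than $2N\gamma$. This gives at most $K$ classes, on each of which $\Psi$ varies by at most $2NK\gamma$. The profile $b(t)$ never moves to a lower class. Hence it stays in one class on an open subinterval $J$ of length at least $h/K$. For a jump in $J$, the terms in \eqref{eq:psi} are at least $-\gamma$ and sum to at most $2NK\gamma$. Therefore
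\begin{equation}\label{eq:graze}
|s_{y_iy_i'}(\bar x,y)|\lesssim h\quad\text{for all $i$ and all jumps $y\to y'$ in $J$}.
\end{equation}
Let $\beta=|J|^{-1}\int_Jb(t)\,dt$. Then $\supp\beta_i$ is the set of actions played by $i$ during $J$, and the switches of player $i$ in $J$ form a connected graph on this set.

\emph{Step 2: actions of non-negligible probability stay tied.} Let $a,a'\in Y_i$ satisfy $\bar x[a],\bar x[a']>2h$. Both probabilities remain at least $h$ on the interval, so both regrets remain at most $h^2$. Hence $|g_{aa'}(\vx(t))|\le h^2$. The time derivative of this gain is $s_{aa'}(\vx(t),b(t))$. Averaging it over $J$ and using \eqref{eq:lip}, we get
\begin{equation}\label{eq:drift}
|g_{aa'}(\bar x)|\le h^2,\qquad|s_{aa'}(\bar x,\beta)|\le2Kh+8N^2h.
\end{equation}

\emph{Step 3: the obstruction.} For $0<\lambda<1/K$, define $x^\lambda$ from $\bar x$ by moving, for each player, the mass of all actions with $\bar x[a]\le\lambda$ to a most likely action. The support of $x^\lambda$ consists of the actions with $\bar x[a]>\lambda$, and $\|x^\lambda-\bar x\|\le2K\lambda$. Let $x'$ and $x''$ correspond to $\lambda=h^{1/5}$ and $\lambda=2h$, respectively. Then $\dim x'\le\dim x''$.

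Suppose first that $\dim\beta\ge\frac16\dim x'$. Choose a spanning tree of switches on each $\supp\beta_i$; together these trees have $\dim\beta$ edges. By Lemma \ref{lem:trap}(ii), two players mix at $\bar x$. Let $j$ be one of the two whose tree is no larger than the other's. The trees of the players other than $j$ form a $j$-forest with at least $\frac1{12}\dim x'$ edges. A most likely action $\alpha$ of $x'_j$ satisfies
\[
1/K\le x'[\alpha]\le1-\theta+Kh^{1/5}.
\]
Since $h$ is small, $x'[\alpha]\in[h^{1/24},1-h^{1/24}]$, and in particular $\dim x'\ge1$. By \eqref{eq:lip}, \eqref{eq:graze} and \eqref{eq:drift}, the gains and slopes in \eqref{eq:ties} and (A) have modulus $\lesssim h^{1/5}$ at $x'$, hence at most $h^{1/6}$. This is an $h^{1/6}$-obstruction of type (A).

Suppose instead that $\dim\beta<\frac16\dim x'$. Then $\dim x''\ge1$ and $\dim\beta\le\frac16\dim x''$. Moreover, some action $\alpha$ in the support of $x'$ has $\beta[\alpha]=0$, and
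\[
x''[\alpha]\ge\bar x[\alpha]>h^{1/5}\ge(h^{5/6})^{1/4}.
\]
By \eqref{eq:lip} and \eqref{eq:drift}, the gains and slopes in \eqref{eq:ties} and (B) have modulus $\lesssim h$ at $x''$, hence at most $h^{5/6}$. This is an $h^{5/6}$-obstruction of type (B). Both cases contradict the hypothesis, and the claim follows.
\end{proof}

\section{Main Result}\label{sec:main}
We say that an FP process \emph{settles by time $\tau$} if there is a strict equilibrium $y$ with $\BR(\vx(t))=\{y\}$ for all $t\ge\tau$. In that case $\vx(t)-y=e^{\tau-t}(\vx(\tau)-y)$ for $t\ge\tau$, as in \cite{sk}, and so
\begin{equation}\label{eq:rate}
d(\vx(t),\NE)\le\|\vx(t)-y\|\le2Ne^{\tau}e^{-t}\quad\text{for all }t\ge0.
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $u$ be a $\phi$-smoothed potential, with any numbers of players and actions. Let $\eta\in(0,1)$, and put
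\[
\tau=(K\phi/\eta)^C.
\]
With probability at least $1-\eta$, the following statements hold simultaneously for all games that are $(1/\tau)$-near $u$.

(i) For almost every initial condition, the FP process is unique and settles by time $\tau$. In particular, it satisfies \eqref{eq:rate}.

(ii) Every alternating FP process, from any initial condition and with any tie-breaking, plays one strict equilibrium $y$ in all rounds $k\ge e^\tau$, and $\|q(k)-y\|\le2Ne^\tau/k$ for all $k\ge1$.
\end{theorem}

\begin{proof}
Put $M=K\phi/\eta\ge4/\eta$, $\delta=M^{-3}$ and $h=M^{-C_2}$, where $C_2\ge\max\{C_1,96(C_0+2)\}$ is a large absolute constant. Let $C=7C_2$, so that $\tau=h^{-7}$. By \eqref{eq:sep} and Lemma \ref{lem:prob}, the hypotheses of Lemma \ref{lem:stall} fail with probability at most
\[
K^2\phi M^{-3}+2M^{C_0}h^{1/96}\le M^{-1}+2M^{-2}\le\eta.
\]
Assume that they hold, and let $\Gamma$ be $\zeta$-near $u$ with $\zeta=h^7$. Since $\zeta<\delta/4$, the game $\Gamma$ is reduced.

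(i) By Lemma \ref{lem:poly}, the FP process is unique and polygonal for almost every initial condition. By Lemma \ref{lem:embed}(i) it is an $h^6$-path. Lemma \ref{lem:stall} shows that it visits the trap of some peak $y$ by time $h^{-6}\le\tau$. By Lemma \ref{lem:trap}(i), $y$ is a strict equilibrium of $\Gamma$ and is the only best response within distance $\delta/4$ of $y$. From that time on the process moves straight toward $y$, so it has settled.

(ii) Apply Lemma \ref{lem:embed}(ii) with $k_0=\lceil h^{-7}\rceil$. The resulting path is an $h^6$-path, so it visits the trap of a peak $y$ at some time $t\le h^{-6}$. Put $k_1=\lfloor k_0e^t\rfloor\le e^\tau$. Then
\[
\|q(k_1)-y\|\le\delta/8+4N/k_0\le\delta/4.
\]
By Lemma \ref{lem:trap}(i) and induction, each later update by a player $i$ uses $y_i$ and keeps the current profile of beliefs in this ball. Hence $q(k)-y=(k_1/k)(q(k_1)-y)$ for $k\ge k_1$. For $k<k_1$ the asserted bound exceeds the diameter of $\Delta$.
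\end{proof}

Taking $u$ uniform on $[-1,1]^Y$, letting $\eta\to0$ and rescaling shows that, for Lebesgue-almost every potential, (i) and (ii) hold with some finite $\tau$.

We next show that $\tau$ cannot be replaced by a subpolynomial quantity. The idea of placing the potential on a long induced path comes from \cite{ppsc,apps}. We verify that it survives smoothing and applies to continuous-time FP on a set of initial conditions of positive measure. An \emph{induced path} is a sequence of distinct profiles $y^0,\dots,y^L$ in which $y^k$ and $y^l$ are adjacent exactly when $|k-l|=1$.

\begin{proposition}\label{prop:lower}
Suppose that $Y$ contains an induced path $y^0,\dots,y^L$ with $L\ge1$, and let $\phi=20(N+1)(L+1)$. There is a $\phi$-smoothed potential for which the following holds almost surely. On a set of initial conditions of positive measure, every constant $c$ for which \eqref{eq:old} holds in the potential game satisfies
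\[
\log c\ge\frac{3(L-N)}{8N^2}.
\]
\end{proposition}

\begin{proof}
Let $\eps=1/(20(N+1))$. Divide $[1-\eps,1]$ into $L+1$ equal intervals, and draw $u(y^0),\dots,u(y^L)$ uniformly from these intervals in increasing order. Draw all other values uniformly from $[-1,0]$.

Consider the initial conditions that have $U>1-\eps$ and give $y^0$ probability more than $1/2$. Almost surely they form a nonempty relatively open set, and by Theorem \ref{thm:main} FP settles from almost all of them. Since $U$ is nondecreasing, $\vx(t)$ always gives the path probability at least $1-\eps$. The limit is therefore $y^L$, the only pure equilibrium on the path.

Let $P_k(t)$ be the probability of $\{y^0,\dots,y^k\}$ under $\vx(t)$. By multilinearity, $|\dot P_k|\le N$. For each $k<L$ choose a time $t_k$ with $P_k(t_k)=1/2$. Draw two independent profiles from $\vx(t_k)$, and turn the first into the second one player at a time. Each of the $N+1$ profiles so obtained has law $\vx(t_k)$. With probability at least $19/20$ they all lie on the path, and then the indices of the two samples differ by at most $N$. Thus, for $l\le k-N$,
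\[
P_l(t_k)\,(1/2-\eps)\le1/20.
\]
It follows that $P_l(t_k)\le1/8$, and so $|t_k-t_l|\ge3/(8N)$. Considering $k=0,N,2N,\dots$, we find some $t_k\ge3(L-N)/(8N^2)$.

At this time $y^L$ has probability at most $1/2$, so
\[
\|\vx(t_k)-y^L\|=2\textstyle\sum_i\big(1-\vx(t_k)[y^L_i]\big)\ge1.
\]
The same expression shows that $e^t\|\vx(t)-y^L\|$ is nondecreasing. Since $y^L$ is an isolated equilibrium, $d(\vx(t),\NE)=\|\vx(t)-y^L\|\ge e^{t_k-t}$ for large $t$.
\end{proof}

With two actions per player, $Y$ contains an induced path with $L=\Omega(2^N)$ \cite{ak}. Proposition \ref{prop:lower} then gives $\log c=\Omega(K/\log^2K)$ with $\phi=O(K\log K)$. For fixed $\eta$, Theorem \ref{thm:main} gives $\log c\le K^{O(1)}$ on the same games.

The exceptional potentials in Theorem \ref{thm:main} may include regular ones. Our last result covers all regular potentials, and so contains the theorem of \cite{sk}. An equilibrium $x^*$ of a potential game is \emph{regular} if and only if two conditions hold \cite{regular,smk}: every pure best response to $x^*$ lies in its support, and $H_{x^*}$ is nondegenerate on the tangent space of the smallest face containing $x^*$. A game is regular if all its equilibria are. Regular equilibria are isolated \cite{vandamme}, so a regular game has finitely many.

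\begin{theorem}\label{thm:regular}
Let $\Gamma_0$ be a regular weighted potential game with potential $u$. There are $\zeta>0$ and $\tau<\infty$, depending only on $u$, with the following property. In $\Gamma_0$, and in every reduced game that is $\zeta$-near $u$, every FP process from almost every initial condition settles by time $\tau$.
\end{theorem}

\begin{proof}
Scale $u$ so that $\|u\|_\infty\le1$. First let $\Gamma$ be reduced and $\zeta$-near $u$. By Lemma \ref{lem:poly} it suffices to consider polygonal processes. Surround the equilibria $x^*$ of $\Gamma_0$ by disjoint open balls. If the balls and $\zeta$ are small, all best responses of $\Gamma$ in the ball about $x^*$ lie in the face of $x^*$. In particular, a process that enters the ball of a pure equilibrium has settled.

For a non-pure $x^*$ we use a variant of the potential production inequality of \cite{smk}. Let $V\ne\{0\}$ be the tangent space of the face, with Euclidean norm $|\cdot|$. Let $A$ be the invertible symmetric operator on $V$ that represents $H_{x^*}$. Define $w(x)\in V$ and $Q(x)$ by
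\[
\langle w(x),v\rangle=\sum_iU_i(v_i,x_{-i})\ \ (v\in V),\quad Q=\tfrac12\langle w,A^{-1}w\rangle.
\]
In the ball, the best response $b$ satisfies $b-x^*\in V$, and differentiation gives $\dot w=A(b-x^*)+E$. Here $|E|\to0$ uniformly as the radius and $\zeta$ tend to zero.

The profile $b$ maximizes $\langle w,\cdot-x^*\rangle$ over the face, which contains $x^*$ in its relative interior. Hence $\langle w,b-x^*\rangle\ge2\mu|w|$ for some $\mu>0$ depending only on $x^*$. After shrinking the ball and $\zeta$, we obtain
\[
\dot Q=\langle w,b-x^*\rangle+\langle A^{-1}w,E\rangle\ge\mu|w|\ge\mu'\sqrt{|Q|},
\]
with $\mu'>0$ independent of $\Gamma$. When the best response is unique we have $w\ne0$, since otherwise each player would be indifferent on the face. So $Q$ is strictly increasing, and $\operatorname{sign}(Q)\sqrt{|Q|}$ increases at rate at least $\mu'/2$. As $Q$ is uniformly bounded, each stay in such a ball lasts at most some time $T_0$ depending only on $u$.

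Outside the balls we have $G\ge\eps$ for some $\eps\in(0,1)$. Until the process enters the ball of a pure equilibrium, every interval of length $T_0+1$ contains a time at which it is outside all the balls. For small enough $\zeta$, Lemmas \ref{lem:embed}(i) and \ref{lem:gain} show that $U$ increases by at least $\eps^2/(32N^2)$ over each such interval. This bounds the settling time uniformly.

It remains to treat $\Gamma_0$ when it is not reduced. Two actions $a\ne a'$ with $u(a,\cdot)\equiv u(a',\cdot)$ cannot be best responses at a regular equilibrium, for both would lie in the support and $a'-a$ would lie in the kernel of the Hessian. Merging such actions therefore gives a reduced regular potential game with the same equilibria. The merging map sends FP processes to FP processes, and preimages of null sets under it are null. The result for the merged game thus applies to $\Gamma_0$.
\end{proof}

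\begin{remark}
The constant $2Ne^\tau$ in Theorems \ref{thm:main} and \ref{thm:regular} does not depend on the initial condition, unlike the constant $c(\Gamma,x_0)$ of \cite{sk,smk}. A null set must still be excluded in continuous time, because a process can rest at a mixed equilibrium for as long as it likes \cite{harris}. The polynomial bound is a high-probability statement, and no such bound is claimed in the worst case. The exponent $C$ produced by our proof is large, and we have not determined its optimal value.
\end{remark}

\section{Conclusions}\label{sec:concl}
In a smoothed potential game with any number of players, with high probability continuous-time FP settles on a strict equilibrium in time polynomial in the size of the payoff table, from almost every initial condition. This bounds the constant in the exponential rate, and the bound is optimal up to the degree of the polynomial. The guarantee tolerates arbitrary payoff errors of inverse-polynomial size and extends to alternating discrete-time FP. The proof rests on a local improvement principle for the Hessian of the potential, which turns any long delay into an overdetermined system of equations.

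\end{document}
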